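# The Threshold Decides the Complexity of MAP in Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The decision versions of MAP and MPE ask whether some explanation has probability above a threshold $r$. This article asks how their complexity depends on $r$. Marginal MAP, which is $\mathrm{NP}^{\mathrm{PP}}$-complete in general, turns out to be PP-complete for every fixed or inverse-polynomial threshold. Smaller thresholds correspond to $\Theta(\log(1/r))$ nondeterministic bits in front of PP. Conditional MPE, whose membership in PP is an open problem, is also PP-complete for inverse-polynomial thresholds. This range is optimal for relativising and algebrising proofs. Relative to an oracle, conditional MPE lies strictly between its known lower and upper bounds.

**Keywords:** Bayesian networks, Maximum a Posteriori, Most Probable Explanation, counting complexity.

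## 1. Introduction

A Bayesian network (BN) describes a joint distribution as a product of conditional probability tables, one for each node of a directed acyclic graph. The *maximum a posteriori* (MAP) problem seeks the most probable configuration of some query variables given evidence, with all other variables summed out. When nothing is summed out, it is called the Most Probable Explanation (MPE) problem. Both are classified by asking whether the optimum exceeds a threshold $r$.

The standard hardness proof for MAP uses an exponentially small $r$. A user of the network is more likely to ask whether any explanation has posterior probability above, say, one per cent. In this paper we ask whether that question is easier, and how small $r$ must be before the full difficulty appears.

We assume familiarity with the classes NP, PP and #P and with oracles. Reductions are polynomial-time many-one, and logarithms have base two. Problem names follow de Campos (2020).

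**Definition 1** *An instance consists of a BN with rational tables, query variables $\mathbf X$, evidence $\mathbf e$ on a disjoint set $\mathbf E$, and a rational $0<r<1$. Its length in bits is $b$. Decision-MAP asks whether $p(\mathbf x,\mathbf e)>r$ for some $\mathbf x$. Decision-MAPE asks whether $p(\mathbf x|\mathbf e)>r$ for some $\mathbf x$, the answer being no if $p(\mathbf e)=0$. If $\mathbf X\cup\mathbf E$ contains all variables, the problems are called Decision-MPE and Decision-MPEE.*

Treewidth is unrestricted throughout. Our upper bounds allow any cardinalities, and our hardness results use only Boolean variables. Table 1 summarises the situation.

Table 1: Complexity as a function of the threshold. Here $c\ge1$ is a fixed integer and $\kappa$ is any superpolynomial function. The class $\exists^{\log^c}\mathrm{PP}$ is defined in Section 3.

| Problem | Threshold | Result | References |
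|---|---|---|---|
| MPE | any | NP-complete | Shimony (1994) |
| MPE | fixed | in P | Bodlaender et al. (2002) |
| MAP(E) | any | $\mathrm{NP}^{\mathrm{PP}}$-complete | Park and Darwiche (2004) |
| MAP(E) | $r\ge 2^{-\lceil\log b\rceil^c}$ | $\exists^{\log^c}\mathrm{PP}$-complete | this paper |
| MAP(E), MPEE | fixed, or $r\ge b^{-c}$ | PP-complete | this paper |
| MPEE | any | PP-hard, in $\mathrm{PP}^{\mathrm{NP}[b]}$ | de Campos and Cozman (2005), de Campos (2020) |
| MPEE | any | equivalent to Max-vs-Count | this paper |
| MPEE | $r\ge1/\kappa(b)$ | not in PP, relative to an oracle | this paper |
| MPEE | any | not $\mathrm{P}^{\mathrm{NP}}$-hard, relative to an oracle | this paper |

The closest earlier work on thresholds is that of Bodlaender et al. (2002). Kwisthout (2011) discusses it together with its extension to MAP in networks where inference is tractable. In general networks, one can extend partial explanations and discard those that fall below $r$. This puts MAP with $r\ge b^{-c}$ in $\mathrm P^{\mathrm{PP}}$. That class contains the whole polynomial hierarchy (Toda, 1991), whereas PP is not known to contain even $\mathrm P^{\mathrm{NP}}$. Membership in PP means that a single yes/no question about one marginal probability of a larger network suffices.

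Decision-MPEE was claimed to be in PP by de Campos and Cozman (2005). De Campos (2020) withdrew the claim, proved membership in $\mathrm{PP}^{\mathrm{NP}[b]}$ (PP with $b$ calls to NP), and left the question open. We restore the claim for inverse-polynomial thresholds and show that no relativising or algebrising proof reaches a larger range. We do not settle the unrelativised question for arbitrary $r$. A negative answer to it would imply $\mathrm P\ne\mathrm{NP}$.

It is convenient to work with integers. Write $r=r_1/r_2$ and let $D$ be the product of the denominators of all table entries. Put $W(\mathbf x)=r_2D\,p(\mathbf x,\mathbf e)$ and $W^*=\max_{\mathbf x}W(\mathbf x)$. Put $T=r_1D\,p(\mathbf e)$ in the conditional problems and $T=r_1D$ in the others. The answer is yes exactly when $W^*>T$, and

$$0\le W(\mathbf x),\,T\le 2^b,\qquad \sum_{\mathbf x}W(\mathbf x)\le T/r. \tag{1}$$

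We identify configurations with distinct integers in $[0,2^b)$. Both $W$ and $T$ are #P functions, and for MPEE the function $W$ is computable in polynomial time.

We use two known facts, both valid relative to every oracle.

- The class GapP of differences of #P functions is closed under subtraction, uniform exponential sums and uniform polynomial products. Testing whether a GapP function is positive is in PP (Fenner et al., 1994).
- A language decided in polynomial time with a constant number of rounds of parallel PP queries is in PP (Fortnow and Reingold, 1996, extending Beigel et al., 1995).

## 2. PP-completeness for Inverse-Polynomial Thresholds

We first prove a statement that holds for every $r$. Given an integer $K\ge2$, call $v$ a *near miss* if $v=W(\mathbf x)$ for some $\mathbf x$ and $(1-1/K)W^*<v<T$. We count distinct values, so exponentially many configurations may share one near miss.

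Raising probabilities to a power to suppress poor explanations is a familiar idea (Doucet et al., 2002), but it cannot separate values that are exponentially close. We combine it with a moment matrix of the kind used by Lasserre (2011) to test non-negativity.

**Theorem 2** *For each of Decision-MAP and Decision-MAPE there is a language $\mathcal L\in\mathrm{PP}$ with the following properties, where $K\ge 2$ is written in unary. If $I$ is a no-instance, then $(I,K)\notin\mathcal L$. If $I$ is a yes-instance with at most $K$ near misses, then $(I,K)\in\mathcal L$.*

**Proof** Let $k=2bK(K+1)$ and define the symmetric matrix

$$H_{ij}=\sum_{\mathbf x}\bigl(T-W(\mathbf x)\bigr)\,W(\mathbf x)^{k+i+j},\qquad 0\le i,j\le K.$$

Let $\mathcal L$ consist of the pairs for which $H$ is not positive semidefinite. If $\mathbf q$ is the coefficient vector of a polynomial $q$ of degree at most $K$, then

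$$\mathbf q^{\top}H\mathbf q=\sum_{\mathbf x}\bigl(T-W(\mathbf x)\bigr)\,W(\mathbf x)^k\,q\bigl(W(\mathbf x)\bigr)^2. \tag{2}$$

In a no-instance every term is non-negative, so $(I,K)\notin\mathcal L$.

In a yes-instance with at most $K$ near misses, take $q(t)=\prod_v(t-v)$, where $v$ runs over the near misses. Both $W^*-T$ and $q(W^*)$ are positive integers, so an optimal configuration contributes at most $-(W^*)^k$ to (2). Near misses contribute zero. A positive term therefore requires $W(\mathbf x)\le(1-1/K)W^*$, and by (1) all positive terms add up to at most

$$2^b\cdot2^b\cdot2^{2bK}\,e^{-k/K}(W^*)^k=(2/e)^{2b(K+1)}(W^*)^k<(W^*)^k.$$

Hence (2) is negative and $(I,K)\in\mathcal L$.

It remains to show that $\mathcal L\in\mathrm{PP}$. Let $s_j$ be the sum of the principal $j\times j$ minors of $H$, so that

$$\det(\lambda\,\mathrm{Id}+H)=\lambda^{K+1}+\sum_{j=1}^{K+1}s_j\lambda^{K+1-j}.$$

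If $H$ is positive semidefinite, all $s_j$ are non-negative. Conversely, if all $s_j$ are non-negative, this polynomial has no positive root, so $H$ has no negative eigenvalue. Thus $(I,K)\in\mathcal L$ exactly when some $s_j$ is negative.

The entries of $H$ are GapP functions. By the Leibniz formula, so are the $s_j$. One round of $K+1$ parallel PP queries therefore decides $\mathcal L$. ■

**Theorem 3** *Decision-MAP, Decision-MAPE and Decision-MPEE are PP-complete for every fixed rational $r\in(0,1)$, and also when restricted to $r\ge b^{-c}$ for a fixed $c\ge1$.*

**Proof** For membership, apply Theorem 2 with $K=\lceil2/r\rceil$. In a yes-instance every near miss exceeds $T/2$, so by (1) there are at most $2/r$ of them.

For hardness, fix $r$. We reduce from the PP-complete problem of deciding whether a circuit $\Psi$ accepts more than half of its $2^m$ inputs. After adding dummy inputs, we may assume $2^{-m}\le r/2$.

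Let $B$ be a fair coin. The variables $U_1,\dots,U_m$ are zero if $B=0$ and independent fair coins if $B=1$. Deterministic nodes compute $O=\Psi(\mathbf U)$. The evidence node has

$$p(e|B=0)=r/2,\qquad p(e|B=1,O=0)=1-r,\qquad p(e|B=1,O=1)=0.$$

All other variables are queried. The only possible configuration with $B=0$ has $p(\mathbf x,e)=r/4$, and every other one has at most $2^{-m-1}\le r/4$. If $u$ is the fraction of inputs that $\Psi$ rejects, the largest posterior is therefore

$$\frac{r}{r+2(1-r)u}.$$

This exceeds $r$ exactly when $u<1/2$, which proves hardness of MPEE and hence of MAPE.

For MAP, query one constant variable, make $\mathbf U$ uniform, and set $p(e|O=1)=r+\gamma$ and $p(e|O=0)=r-\gamma$ with $\gamma=\min\{r,1-r\}$. Then $p(e)>r$ exactly when $u<1/2$. ■

Theorem 2 also applies to some instances with tiny thresholds. For example, if all table entries come from a fixed set of $c$ numbers, then $W$ takes at most $(b+1)^c$ values in an MPEE instance. For such networks Decision-MPEE is in PP with $r$ unrestricted.

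## 3. Complexity of Decision-MAP(E) for Smaller Thresholds

The problem E-MAJSAT gives a circuit $\Psi(\mathbf u,\mathbf y)$ and asks whether, for some $\mathbf u$, more than half of all $\mathbf y$ are accepted. We call the bits of $\mathbf u$ the *guessed bits*. We show that their number corresponds to $\log(1/r)$. The reduction from E-MAJSAT is essentially that of Park and Darwiche (2004). For the converse we borrow hashing modulo primes from the study of frequent items in data streams (Ganguly and Majumder, 2007).

**Lemma 4** *For every configuration $\mathbf x^*$, one of the first $\lceil2b/r\rceil$ primes $\mu$ satisfies*

$$\sum_{\mathbf x\ne\mathbf x^*,\ \mathbf x\equiv\mathbf x^*\ (\mathrm{mod}\ \mu)}W(\mathbf x)\le T/2.$$

**Proof** Each non-zero difference $\mathbf x-\mathbf x^*$ has at most $b$ prime divisors. By (1), the average of the sum over these primes is at most $(r/2)(T/r)$. ■

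**Theorem 5** *Decision-MAP(E) reduces to E-MAJSAT with $2\log(1/r)+O(\log b)$ guessed bits. Conversely, E-MAJSAT with $s$ guessed bits reduces to Decision-MAP(E) with $r=2^{-s-1}$ and no evidence.*

**Proof** For integers $0\le a<\mu$, consider the GapP function

$$\Gamma(\mu,a)=\sum_{\mathbf x\equiv a\ (\mathrm{mod}\ \mu)}\bigl(W(\mathbf x)-T\bigr)W(\mathbf x)^b.$$

In a no-instance it is never positive. If $W(\mathbf x^*)>T$, take $\mu$ from Lemma 4 and $a=\mathbf x^*\bmod\mu$. The term of $\mathbf x^*$ exceeds $T^b$, while the other terms add up to at least $-T(T/2)^b\ge-T^b$. Hence $\Gamma(\mu,a)>0$.

The $n$-th prime is $O(n\log n)$, so $(\mu,a)$ can be guessed with $2\log(1/r)+O(\log b)$ bits. The condition $\Gamma(\mu,a)>0$ is in PP, so it can be written as a majority condition on a circuit.

For the converse, let $\mathbf U$ and $\mathbf Y$ be uniform and compute $O=\Psi(\mathbf U,\mathbf Y)$. Add a node $C$ that is zero if $O=1$ and a fair coin otherwise. Query $(\mathbf U,O,C)$. Configurations with $O=0$ have probability at most $2^{-s-1}$. The configuration $(\mathbf u,1,0)$ exceeds this value exactly when $\Psi(\mathbf u,\cdot)$ accepts a majority. ■

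Let $\exists^{\log^c}\mathrm{PP}$ be the class of languages whose members of length $n$ are characterised by a witness of $O(\log^c n)$ bits that is checked in PP. By Theorem 5, Decision-MAP(E) restricted to $r\ge2^{-\lceil\log b\rceil^c}$ is complete for this class. For hardness, padding the network with isolated observed constants absorbs the constant in the witness length. The same padding shows that thresholds $r\ge2^{-b^\varepsilon}$ already give all of $\mathrm{NP}^{\mathrm{PP}}$, for any fixed $\varepsilon>0$.

Lemma 4 also recovers the explanations themselves, using bitwise tests as in Cormode and Muthukrishnan (2005). For comparison, finding the $k$-th best MAP explanation is $\mathrm P^{\mathrm{PP}^{\mathrm{PP}}}$-complete in general (Kwisthout, 2008).

**Corollary 6** *For $r\ge b^{-c}$, the ranked list of all explanations above the threshold can be computed with two rounds of parallel PP queries. Hence every polynomial-time property of this list is in PP.*

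**Proof** In the first round, consider every prime of Lemma 4, every residue class and every bit position $j$. Ask whether the configurations in the class whose $j$-th bit is one outweigh those whose $j$-th bit is zero. The answers spell out one candidate per class. By Lemma 4, every $\mathbf x^*$ with $W(\mathbf x^*)>T$ is a candidate. In the second round, compare the weights of the valid candidates with $T$ and with each other. ■

## 4. Decision-MPEE Compares a Maximum with a Count

For arbitrary thresholds, Decision-MPEE is equivalent to a problem that does not mention probabilities.

**Definition 7** *Max-vs-Count is the following problem. Given circuits $\Phi$ and $\Psi$ with $m\ge1$ inputs each, decide whether $\Phi$ accepts some integer $i\in[0,2^m)$ that is larger than the number of inputs accepted by $\Psi$.*

**Theorem 8** *Decision-MPEE and Max-vs-Count reduce to each other. Circuits with $m$ inputs give an instance with $r\ge2^{-m-1}$.*

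**Proof** Given an MPEE instance, let $\Phi$ accept the integers $2^bW(\mathbf x)+\mathbf x$. Since $T$ is a #P function, we can build a circuit $\Psi$ that accepts exactly $2^bT+2^b-1$ inputs. Give both circuits the same number of inputs by adding leading bits that must be zero. The answer to Max-vs-Count is yes exactly when $W^*\ge T+1$.

For the converse, put $N=2^m$ and $\eta=1/(8N^2)$. Let $t$ be the number of inputs accepted by $\Psi$. Take independent roots $I_0,\dots,I_{m-1}$ with $p(I_j=1)=(1+\eta2^j)/(2+\eta2^j)$. They spell the integer $i$ with probability $w_i/\sigma$, where

$$w_i=\prod_{j:\,i_j=1}(1+\eta2^j),\qquad \sigma=\prod_j(2+\eta2^j)=\sum_iw_i.$$

From $1+\eta i\le w_i\le e^{\eta i}\le1+\eta i+\eta^2i^2$ we obtain

$$1+\eta i\le w_i\le1+\eta\left(i+\tfrac18\right)\le1+\eta N. \tag{3}$$

In particular $2\le\sigma\le2N$, and $\sum_{i:\Psi(i)=1}w_i$ lies in $[t,t+\frac18]$.

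Add the following nodes:

- a fair coin $B$;
- deterministic nodes computing $O=\Phi(i)$ if $B=0$ and $O=\Psi(i)$ if $B=1$;
- a node $C$ that is zero if $(B,O)=(0,1)$ and a fair coin otherwise;
- an evidence node with $p(e|B=0)=1$ and $p(e|B=1,O=o)=\eta(\frac12+\sigma o)\le1$.

Query all unobserved variables and set $r=1/\sigma$. Then

$$2\sigma\,r\,p(e)=1+\eta\Bigl(\tfrac12+\sum_{i:\Psi(i)=1}w_i\Bigr)\in\Bigl[1+\eta\bigl(t+\tfrac12\bigr),\ 1+\eta\bigl(t+\tfrac58\bigr)\Bigr]. \tag{4}$$

Each $i$ accepted by $\Phi$ gives one configuration with $B=0$ and $2\sigma\,p(\mathbf x,e)=w_i$. For every other configuration this quantity is at most $w_i/2<1$, because of $C$. By (3) and (4), some posterior exceeds $r$ exactly when $\Phi$ accepts some $i\ge t+1$. ■

Known results suggest that Decision-MPEE does lie in PP. Toda and Ogiwara (1992) proved that every language in $\mathrm{PP}^{\mathrm{NP}}$ has a randomised reduction to PP. Moreover, suppose that some language in $\mathrm{DTIME}(2^{O(n)})$ needs SAT-oracle circuits of size $2^{\Omega(n)}$. Then NP is contained in the class SPP (Klivans and van Melkebeek, 2002), and $\mathrm{PP}^{\mathrm{SPP}}=\mathrm{PP}$ (Fenner et al., 1994). Under that hypothesis, the upper bound of de Campos (2020) makes Decision-MPEE PP-complete. The next section shows why the hypothesis is hard to remove.

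## 5. Hardness of Decision-MPEE Relative to an Oracle

For a set $A$ of binary strings, Decision-MPEE$^A$ also allows *oracle nodes*. Such a node has no explicit table and equals one exactly when its ordered parents spell a string in $A$. All proofs above remain valid for such networks, with oracle circuits in place of circuits. In particular, Decision-MPEE$^A$ is $\mathrm{PP}^A$-hard, and it is in $\mathrm{PP}^A$ when $r\ge b^{-c}$. The upper bound of de Campos (2020) relativises too.

We first describe what a reduction to this problem can compute, as a function of the oracle bits in a finite set $U$.

**Definition 9** *For an integer $d\ge1$, a $d$-comparison is a pair $(F,G)$ of integer-valued functions on the subsets $Z\subseteq U$, both bounded by $2^d$ in absolute value, such that:*

1. *$G$ is a polynomial of degree at most $d$ in the membership bits of $Z$;*
2. *every $Z$ has a certificate, that is, a set of at most $d$ positions such that $F(Z')\ge F(Z)$ whenever $Z'$ agrees with $Z$ on them.*

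*The margin of $Z$ is $F(Z)-G(Z)$. The set $Z$ is accepted if its margin is positive, and rejected otherwise.*

The next lemma is standard in the polynomial method (compare Nisan and Szegedy, 1994).

**Lemma 10** *Let $h$ be a real polynomial of degree at most $d$, and let $J$ be an interval with integer endpoints and length $\ell\ge2d^2$. If $|h|\le R$ at the integers of $J$, then $|h'|\le4d^2R/\ell$ on $J$, and $|h|\le4R$ at all points within distance $\ell/(4d^2)$ of $J$.*

**Proof** Let $\gamma=\max_J|h'|$, so that $|h|\le R+\gamma/2$ on $J$. Markov's inequality for polynomials gives $\gamma\le(2d^2/\ell)(R+\gamma/2)$. Hence $\gamma\le4d^2R/\ell$, and $|h|\le2R$ on $J$.

Rescale $J$ to $[-1,1]$. The remaining points then have absolute value at most $1+1/(2d^2)\le\cosh(1/d)$. Among polynomials of degree at most $d$ bounded by one on $[-1,1]$, the Chebyshev polynomial is largest in absolute value outside that interval. Its value at $\cosh(1/d)$ is $\cosh1<2$. ■

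Beigel (1994) separated $\mathrm P^{\mathrm{NP}}$ from PP by repeatedly doubling the value of a polynomial. We follow that plan, with one additional difficulty: the margin is not a low-degree polynomial, and $F$ may cancel any growth in $G$. We handle this by removing small influential sets until the remaining ones all have about the same effect. Put $L=200d^4$ and $M=6d^2L$.

**Lemma 11** *Let a $d$-comparison accept $Z$ with margin $\delta$. Let $P,Q\subseteq U\setminus Z$ be disjoint, with $|P|=L$ and $|Q|=M$. Suppose that:*

*(a) $Z\cup\{u\}$ is rejected for every $u\in P$;*

*(b) $Z\cup S$ is accepted for every $S\subseteq P\cup Q$ with $|S\cap Q|\ge L$.*

*Then $Z\cup S$ has margin greater than $2\delta$ for some $S\subseteq P\cup Q$.*

**Proof** Suppose not. Let $V$ be $P\cup Q$ minus a certificate of $Z$. For $S\subseteq V$, put $f(S)=F(Z\cup S)-F(Z)$ and $g(S)=G(Z\cup S)-F(Z)$. Then

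$$g(\emptyset)=-\delta,\qquad 0\le f(S)\le g(S)+2\delta. \tag{5}$$

*Choosing sets with similar effects.* Let $\ell=65d^2$ and $n=(d+2)\ell$, so that $nd+d\le196d^4<L$. For $i=1,\dots,n$, let $V_i=V\setminus(S_1\cup\dots\cup S_{i-1})$, and choose $S_i$ to maximise $g$ among the non-empty subsets of $V_i$ of size at most $d$.

Each $V_i$ still contains some $u\in P$, and $g(\{u\})\ge f(\{u\})\ge0$ by (a). The numbers $a_i=g(S_i)+\delta=G(Z\cup S_i)-G(Z)$ therefore satisfy

$$2^{d+1}\ge a_1\ge\dots\ge a_n\ge\delta\ge1.$$

Split them into $d+2$ consecutive groups of $\ell$. The sequence cannot halve within every group. So there is a group $S_i,\dots,S_{i+\ell-1}$ whose values all lie in $[a/2,a]$, where $a=a_i\ge\delta$.

*Bounding $g$ on accepted sets.* Take any $S\subseteq V_i$, and let $S'$ be its intersection with a certificate of $Z\cup S$. Then $f(S)\le f(S')$. We also have $g(S')\le a-\delta$, by the choice of $S_i$ if $S'$ is non-empty and by (5) if it is empty. Hence $f(S)\le a+\delta$ by (5). If $Z\cup S$ is accepted, then $g(S)<f(S)$, and so

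$$-2a\le-2\delta\le g(S)\le a+\delta\le2a. \tag{6}$$

*Averaging.* Let $Q'=(Q\cap V)\setminus(S_1\cup\dots\cup S_n)$, so that $|Q'|\ge M-L$. Let $h(\tau,w)$ be the mean of $g(S)$ when $S$ is the union of $\tau$ distinct sets of the group and $w$ distinct elements of $Q'$, chosen uniformly.

This is a polynomial of degree at most $d$, by the symmetrisation of Minsky and Papert (1969). To see this, use one Boolean variable for each set of the group and one for each element of $Q'$. A multilinear monomial in $\alpha$ variables of the first kind and $\beta$ of the second has mean proportional to $\binom\tau\alpha\binom w\beta$.

Fix an integer $\tau\in[0,\ell]$. By (b) and (6), $|h(\tau,w)|\le2a$ for all integers $w\in[L,|Q'|]$. This interval has length at least $M-2L\ge4d^2L$, so Lemma 10 gives $|h(\tau,0)|\le8a$. Applying Lemma 10 again, now in the variable $\tau$, gives

$$h(1,0)-h(0,0)\le32d^2a/\ell<a/2.$$

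But $h(1,0)-h(0,0)$ is the mean of the values $a_j$ in the group, which is at least $a/2$. This is a contradiction. ■

**Theorem 12** *Let $U=\{0,1\}\times\{0,\dots,N-1\}$ and write $Z_j=\{i:(j,i)\in Z\}$. If $N\ge6000d^7$, then no $d$-comparison accepts exactly the sets with property (i), and none accepts exactly the sets with property (ii):*

*(i) every element of $Z_0$ is at most $|Z_1|$;*

*(ii) $Z_0$ is non-empty and its largest element is odd.*

**Proof** In each case we start from an accepted set and apply Lemma 11 a total of $d+1$ times. This yields a margin above $2^{d+1}$, which is impossible.

For (i), start from $Z=\emptyset$. Given an accepted $Z$ with $t=|Z_1|$, let $P=\{(0,t+1),\dots,(0,t+L)\}$, and let $Q$ consist of $M$ unused positions $(1,i)$. Conditions (a) and (b) hold. Each step raises $t$ by at most $M$, and $(d+1)M\le2400d^7<N$, so the positions never run out.

For (ii), start from $Z=\{(0,1)\}$ and use only positions $(0,i)$. Let $P$ be the next $L$ even positions above the current maximum, and let $Q$ be the next $M$ odd positions above those. Again (a) and (b) hold. No position used exceeds $1+2(d+1)(L+M)\le1+5600d^7<N$. ■

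Call $\kappa$ *superpolynomial* if $\kappa(b)/b^c\to\infty$ for every $c$.

**Theorem 13** *For every superpolynomial $\kappa$ there is an oracle $A$ such that, even when reductions may query $A$:*

1. *the complement of Decision-MPEE$^A$, restricted to instances with $r\ge1/\kappa(b)$, does not reduce to Decision-MPEE$^A$;*
2. *no $\mathrm{PP}^A$ machine decides Decision-MPEE$^A$ on all instances with $r\ge1/\kappa(b)$;*
3. *Decision-MPEE$^A$ is hard for neither $\mathrm P^{\mathrm{NP}^A}$ nor $\mathrm{PP}^{\mathrm{NP}^A[b]}$.*

**Proof** Fix a clocked polynomial-time oracle reduction, an input of length $b$, and all oracle bits outside a finite set $U$. For $Z=A\cap U$, let $F(Z)$ and $G(Z)$ be the numbers $W^*$ and $T$ of the output instance, or zero if the output is malformed.

The pair $(F,G)$ is a $d$-comparison for some $d$ polynomial in $b$. The bound on the values follows from (1). A certificate consists of the queries made by the reduction and the strings read by the oracle nodes in one optimal configuration. The function $G$ is a sum of terms, each computed with polynomially many oracle queries, so it has polynomial degree. The comparison accepts exactly when the output is a yes-instance.

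Now let $U=\{0,1\}^{m+1}$ and $N=2^m$. Let $\mathcal I_m$ be the instance that Theorem 8 builds from the oracle circuits $\Phi(i)=[0i\in A]$ and $\Psi(i)=[1i\in A]$. Pad it with isolated observed constants until its length satisfies $\kappa(b)\ge2^{m+1}$. Then $r\ge1/\kappa(b)$, and $b=2^{o(m)}$ because $\kappa$ is superpolynomial. The description of $\mathcal I_m$ does not depend on $A$, and it is a no-instance exactly when $Z$ has property (i).

For large $m$ we have $N\ge6000d^7$. By Theorem 12, some choice of $Z$ makes the reduction fail on $\mathcal I_m$ as a reduction from the complement. The same argument with input $1^m$ makes it fail as a reduction from

$$\{1^m: A\cap\{0,1\}^{m+1}\text{ has property (ii)}\}.$$

Binary search decides this language with $m$ calls to $\mathrm{NP}^A$, so it belongs to both classes in part 3.

We build $A$ in stages, two for each reduction. At each stage choose a large $m$ above all lengths fixed so far, treat the other undecided strings as absent, and choose $Z$ as above. Then fix all lengths up to the largest that matters for the input instance, the reduction or its output. This proves parts 1 and 3.

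Part 2 follows from part 1, because $\mathrm{PP}^A$ is closed under complement and Decision-MPEE$^A$ is $\mathrm{PP}^A$-hard. ■

Thus neither of the two bounds recorded by de Campos (2020) is tight relative to $A$. Part 3 also strengthens the separation of Beigel (1994), and it shows that part 2 cannot be obtained from that separation by a hardness reduction.

Some theorems about PP avoid oracle barriers through arithmetisation. Aaronson and Wigderson (2009) model such proofs by giving the simulating machine a low-degree extension of the oracle. Their method of transferring communication lower bounds shows that this does not help here.

**Corollary 14** *For every superpolynomial $\kappa$ there is an oracle $A$, with multilinear extensions $\tilde A$ over finite fields, such that no $\mathrm{PP}^{\tilde A}$ machine decides Decision-MPEE$^A$ on all instances with $r\ge1/\kappa(b)$.*

**Proof** We use the following case of the pattern matrix theorem of Sherstov (2011). For a Boolean function $f$ of $n$ bits, let $\mathrm{wt}(f,d)$ be the least sum of absolute coefficients of an integer polynomial of degree at most $d$, in $\pm1$ variables, whose sign is $f$. Alice holds $n$ pairs of bits. Bob holds $2n$ bits, which select one bit from each pair and say whether to negate it. They wish to evaluate $f$ on the resulting string. For $d<n$, this communication problem has discrepancy at most

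$$\max\Bigl\{\sqrt{2n/\mathrm{wt}(f,d)},\ 2^{-(d+1)/2}\Bigr\}.$$

Let $f$ be property (i), with $N=2^m$, $n=2N$ and $d=\lfloor(N/6000)^{1/7}\rfloor$. Theorem 12 with $F=0$ gives $\mathrm{wt}(f,d)>2^d$. The discrepancy is therefore $2^{-\Omega(N^{1/7})}$.

Store the bits of Alice and Bob in the two halves of $A\cap\{0,1\}^{m+3}$. Each input bit of $f$ is then computed with a constant number of oracle gates. Theorem 8 and padding give an instance of length $b=2^{o(m)}$, with $r\ge1/\kappa(b)$, whose answer is the negation of $f$.

A value of the multilinear extension at this length is the sum of a term known to Alice and a term known to Bob. Each path of a $\mathrm{PP}^{\tilde A}$ machine is thus a protocol with $\mathrm{poly}(b)$ bits. A correct machine, normalised to avoid ties, has advantage at least $2^{-\mathrm{poly}(b)}$. Under any distribution, some rectangle of some path then has discrepancy at least $2^{-\mathrm{poly}(b)}$. This is impossible for large $m$, so the machine errs for some choice of the stored bits. The stage construction of Theorem 13 completes the proof. ■

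## 6. Conclusion

The threshold of a MAP query measures how much nondeterminism the query needs on top of probabilistic inference. For fixed and inverse-polynomial thresholds it needs none, and Decision-MAP, Decision-MAPE and Decision-MPEE are all PP-complete. A PP test also suffices whenever there are only polynomially many distinct near misses. For smaller thresholds, MAP(E) corresponds to E-MAJSAT with $\Theta(\log(1/r))$ guessed bits.

Decision-MPEE with arbitrary thresholds is the problem of comparing a maximum with a count. It is PP-complete under a standard derandomisation hypothesis, but inverse-polynomial thresholds are exactly as far as relativising or algebrising proofs of membership can go. Whether the hypothesis can be removed by other methods remains open, as does the question of whether the factor two in Theorem 5 is necessary.
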